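# The Least Kullback-Leibler Cost of Slow Periodic Tracking with Event Triggered Loads

Claude

*Autonomous unpublished manuscript*

***Abstract*— Event triggered sampling gives a finite model of a thermostatic load whose nominal decisions ignore the clock. This paper determines the least Kullback-Leibler cost of tracking in real time, when both the policy and the clock-free nominal model may be chosen freely. The load is a finite, strongly connected semi-Markov model with bounded holding times that have densities, and with more than one sustainable duty cycle. The reference is $r(\omega t)$ with $r$ periodic, and the horizon tends to infinity before $\omega\to0$. There are three conclusions. 1. The least cost per unit time, divided by $\omega^2$, tends to a value $\mathcal R(r)$ given by a variational formula. 2. For continuous $r$ strictly inside the range of sustainable duty cycles, $\mathcal R(r)$ is finite if and only if $r'$ has an absolutely convergent Fourier series. 3. Among trigonometric polynomials of degree $N$ and relative amplitude $a\le1/2$ about the middle of this range, the largest value of $\mathcal R$ is of order $N^2\min(Na^2,a^{4/3})$.**

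## I. Introduction

In Kullback-Leibler Quadratic (KLQ) control [3], a population tracks a reference signal while each agent pays for its divergence from a nominal model, as in [14]. Bušić, Meyn and Cammardella [2] combine this objective with *event triggered sampling*: a load makes a decision only when its temperature reaches a prescribed level. The sampled state is then a finite Markov chain, and all of the physical noise moves into the sampling times.

The nominal model in [2] does not use these times, so a nominal load gradually loses track of the clock. The nominal model is also a design choice. We ask how far the cost of tracking can be reduced by choosing it as well as possible.

**Application to load control** Let $m_t\in\{0,1\}$ be the power mode, and $y_t=\mathsf E[m_t]$ the normalized power of the population. A *design* is a pair $(\phi,\phi^\circ)$. The policy $\phi$ may use the sampling times, while the nominal policy $\phi^\circ$ may not. Both may have unlimited memory. With $\mathcal D_T$ the divergence between their laws up to time $T$, define

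$$
\mathcal D=\limsup_{T\to\infty}\frac{\mathcal D_T}{T},\qquad
\mathcal E^2=\limsup_{T\to\infty}\frac1T\int_0^T\big(y_t-r(\omega t)\big)^2dt, \tag{1}
$$

where $r$ has period $2\pi$. The objective in [2] penalizes the mean error over each sampling interval. Here the error is measured in clock time, as in the experiments of [2].

A family of designs indexed by $\omega$ *tracks* $r$ if $\mathcal E\to0$ as $\omega\to0$. This regime models a daily schedule for loads that cycle many times a day.

**Contributions and organization** Sec. II sets up the model. It shows that, for a fixed irreducible Markov nominal model, the cost of tracking a nonconstant signal stays bounded away from zero. Sec. III shows that the best design has cost $(\mathcal R(r)+o(1))\omega^2$ whenever $\mathcal R(r)$ is finite. It contains a lower bound for all designs and a construction that attains it.

The main conclusions, in Sec. IV, concern $\mathcal R$. Its size is governed by

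$$
A(r)=\sum_{n\in\mathbb Z}|n|\,|\hat r(n)|. \tag{2}
$$

For a continuous signal strictly inside the sustainable range, tracking at cost $O(\omega^2)$ is possible exactly when $A(r)<\infty$ (Prop. 4.1). Piecewise linear ramps fail this test. For a fixed waveform with $A(r)<\infty$, the cost is quadratic in a small amplitude, but it is not additive over harmonics. With enough harmonics, the worst-case exponent drops from $2$ to $4/3$ (Prop. 4.2).

**Literature review** The nominal model is fixed in [2], [3]. Minimizing over it turns a divergence cost into directed information, here from sampling times to decisions. This connection is used by Tanaka, Sandberg and Skoglund [12], who obtain necessary optimality conditions and an iterative algorithm. Atay, Chandrasekaran and Kostina [1] relate minimal directed information to bit rates in nonlinear control. Explicit tradeoffs are known for linear Gaussian models with quadratic loss [13], [5]. The information carried by event times is studied in [6] for stabilization.

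Our lower bound starts from a known principle: feedback must supply enough information to offset the entropy produced by the uncontrolled dynamics [15], [13]. The closest recent work is by Leighton et al. [8], who develop this principle for nonlinear stochastic systems. For a diffusion, de Bruijn's identity [11] expresses the entropy production as Fisher information, so the appearance of that quantity below is expected.

The problem here differs in two ways. The load's route determines both its power and the noise in its timing, and the constraint prescribes an entire waveform for the population mean. We know of no counterpart to the criterion in Prop. 4.1 or the exponent in Prop. 4.2. The proofs borrow variational formulas from [4], the Rudin–Shapiro polynomials [10], and Krivine's idea of inverting a nonlinearity before Gaussian rounding [7].

## II. Event Triggered Sampling

The state $X_k$ moves along the edges of a directed graph on a finite set $\mathsf X$. In [2], a state is a temperature level together with a power mode, and its successors are the admissible modes at the next level. The following are assumed throughout.

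**(A1)** The graph is strongly connected, $\tau_0=0$, and $X_0$ has a given law. There is $u:\mathsf X\to\{0,1\}$ with $m_t=u(X_k)$ for $\tau_k\le t<\tau_{k+1}$.

**(A2)** Given $(X_0^k,\tau_0^k)$, the holding time $\Delta_k=\tau_{k+1}-\tau_k$ has a law $F(\cdot|X_k)$ with a density supported in $[0,\Delta^{\max}]$. Its mean and variance are denoted $\bar\Delta(X_k)$ and $v(X_k)$.

Connectivity and the existence of densities are additions to the assumptions of [2].

A policy draws $X_k$ from a pmf $\phi_k(\cdot|X_0^{k-1},\tau_0^k)$ on the successors of $X_{k-1}$. A nominal policy is *clock-free*: it has the form $\phi^\circ_k(\cdot|X_0^{k-1})$. With $k(t)=\min\{k:\tau_k\ge t\}$, the chain rule gives

$$
\mathcal D_T=\mathsf E\sum_{1\le k<k(T)}D(\phi_k\|\phi_k^\circ). \tag{3}
$$

Put $\bar\tau_k=\sum_{j<k}\bar\Delta(X_j)$. Under any policy, $\tau_k-\bar\tau_k$ is a martingale with bounded increments. For $L\ge1$, optional stopping gives $\mathsf E[k(t+L)-k(t)]\le CL$, and then

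$$
\mathsf E\big[(\bar\tau_{k(t+L)}-\bar\tau_{k(t)}-L)^2\big]\le CL,\qquad
\mathsf E\big[(k(t+L)-k(t))^2\big]\le CL^2. \tag{4}
$$

On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, all integrals, densities, convolutions and Fourier coefficients refer to $d\theta/2\pi$. The norm $\|\cdot\|$ is that of $L^2(\mathbb T)$.

**Proposition 2.1:** Fix a stationary Markov nominal policy with irreducible transition matrix $P_\circ$. If $r\in L^2(\mathbb T)$ is nonconstant, then every family that tracks $r$ with this nominal policy satisfies $\liminf_{\omega\to0}\mathcal D>0$.

*Proof* Choose $c$ so that $(u-c)\bar\Delta$ has stationary mean zero, and solve $g-P_\circ g=(u-c)\bar\Delta$. Take a smooth $\lambda$ of mean zero with $\langle\lambda,r\rangle>0$. Summation by parts and (4) give

$$
\int_0^T\lambda(\omega t)(y_t-c)\,dt
=\mathsf E\sum_{1\le k<k(T)}\lambda(\omega\tau_k)\big[g(X_k)-P_\circ g(X_{k-1})\big]+O(1+\omega T).
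$$

By the Pinsker and Cauchy–Schwarz inequalities, the expectation is at most $C\sqrt{T\mathcal D_T}$. Hence $\langle\lambda,r\rangle\le\|\lambda\|\mathcal E+C\omega+C\sqrt{\mathcal D}$. ■

At low frequency the load enters only through a polygon. Define the *length* of a walk as $\sum_i\bar\Delta(x_i)$, and its *ratio* as

$$
\frac{1}{\sum_i\bar\Delta(x_i)}\Big(\sum_iu(x_i)\bar\Delta(x_i),\ \sum_iv(x_i)\Big).
$$

The final vertex of a closed walk is not counted again. The two coordinates are the duty cycle and the timing variance per unit time.

Let $\mathsf Q$ be the convex hull of the ratios of simple cycles. Its projection $[y_-,y_+]$ on the first coordinate is the range of sustainable duty cycles.

**(A3)** $y_-<y_+$.

Write $y_c=(y_++y_-)/2$ and $h=(y_+-y_-)/2$. The function

$$
d(z)=\min\{d':(z,d')\in\mathsf Q\},\qquad y_-\le z\le y_+,
$$

is positive, convex and piecewise linear. Its minimum and maximum are denoted $d_-$ and $d_+$.

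**Lemma 2.2:** (i) The ratio of a walk of length $L$ is within $C/L$ of $\mathsf Q$.

(ii) Given $x^\circ\in\mathsf X$ and $\delta>0$, there is a finite set of closed walks from $x^\circ$, called *tours*, whose ratios are $\delta$-dense in $\mathsf Q$.

*Proof* Erasing simple cycles from a walk leaves at most $|\mathsf X|$ vertices, which gives (i). For (ii), start from a closed walk through all states. Inserting many copies of the simple cycles, in suitable proportions, approximates any point of the compact set $\mathsf Q$. ■

## III. Optimal Control

### A. The least cost

A *schedule* is a measurable function $f:\mathbb T\to[y_-,y_+]$. For a schedule $f$ and a smooth probability density $\rho$ on $\mathbb T$, set

$$
\bar d(f)=\int d(f),\qquad \mathcal J(\rho)=\int_{\rho>0}\frac{\rho'^2}{\rho}.
$$

Think of a load that follows $f$ according to an internal phase whose error has density $\rho$. Its mean power is $\rho*f$. For $\lambda,r\in L^2(\mathbb T)$ define

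$$
\Gamma(\lambda)=\sup_{\rho,f}\big\{\langle\lambda,\rho*f\rangle-\tfrac12\bar d(f)\mathcal J(\rho)\big\},\qquad
\mathcal R(r)=\sup_\lambda\big\{\langle\lambda,r\rangle-\Gamma(\lambda)\big\}. \tag{5}
$$

The function $\Gamma$ is convex and 1-Lipschitz, so smooth $\lambda$ suffice in the second supremum. By the Fenchel–Moreau theorem, the epigraph of $\mathcal R$ is the closed convex hull of

$$
\big\{(\rho*f,\,c):c\ge\tfrac12\bar d(f)\mathcal J(\rho)\big\}. \tag{6}
$$

For a random pair $(\rho,f)$, it follows directly from (5) that

$$
\mathcal R(\mathsf E[\rho*f])\le\tfrac12d_+\mathsf E[\mathcal J(\rho)]. \tag{7}
$$

**Proposition 3.1:** Under (A1)–(A3), the following hold for each $r\in L^2(\mathbb T)$.

(i) Every family of designs that tracks $r$ satisfies $\liminf_{\omega\to0}\omega^{-2}\mathcal D\ge\mathcal R(r)$.

(ii) If $\mathcal R(r)<\infty$, some family tracks $r$ with $\omega^{-2}\mathcal D\to\mathcal R(r)$.

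(iii) For each $\kappa>0$, the KLQ value satisfies

$$
\lim_{\omega\to0}\ \inf_{\phi,\phi^\circ}\Big\{\omega^{-2}\mathcal D+\frac\kappa2\mathcal E^2\Big\}
=\min_y\Big\{\mathcal R(y)+\frac\kappa2\|y-r\|^2\Big\}.
$$

The proof follows the next two propositions.

### B. A lower bound for all designs

The following is proved in Appendix I.

**Proposition 3.2:** For each smooth $\lambda$ and $\delta>0$ there is a constant $C$ such that, for all $\omega<1/C$ and every design,

$$
\limsup_{T\to\infty}\frac1T\int_0^T\lambda(\omega t)y_t\,dt
\le\Gamma(\lambda)+\delta+C\sqrt\omega+(1+C\sqrt\omega)\,\omega^{-2}\mathcal D. \tag{8}
$$

### C. A design that attains the bound

Fix a smooth positive density $\rho$, a smooth schedule $f$, and tours as in Lemma 2.2(ii). The load keeps an internal phase, with $\theta_0=0$ and

$$
\theta_{k+1}=\theta_k+\omega\bar\Delta(X_k)+\omega\sqrt{v(X_k)}\,\zeta_k,\qquad \zeta_k\in\{-1,1\}.
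$$

It takes a shortest path to $x^\circ$ and then runs one tour after another. A tour starting at index $k$ is selected to have ratio within $\delta$ of $\big(f(\theta_k),d(f(\theta_k))\big)$.

Under the nominal policy, the $\zeta_k$ are independent fair coins. The states are functions of $X_0$ and the coins, so this policy is clock-free.

Under the controlled policy, the coins are biased according to the phase error $S_k=\omega\tau_k-\theta_k$:

$$
\mathsf P\{\zeta_k=\pm1\mid\text{past}\}=\tfrac12\big(1\mp\omega\sqrt{v(X_k)}\,q(S_k)\big),\qquad q=\rho'/\rho. \tag{9}
$$

The coin $\zeta_k$ is conditionally independent of $\Delta_k$. Integrating out the coins gives a design in the sense of Sec. II, and can only reduce the divergence.

The following is proved in Appendix II.

**Proposition 3.3:** Let $r=\rho*f$ and $\varepsilon>0$. If $\delta$ is small enough, then for all sufficiently small $\omega$ this design satisfies

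$$
\mathcal E\le\varepsilon,\qquad \omega^{-2}\mathcal D\le\tfrac12\bar d(f)\mathcal J(\rho)+\varepsilon.
$$

*Proof of Prop. 3.1* The left side of (8) is at least $\langle\lambda,r\rangle-\|\lambda\|\mathcal E$. Letting $\omega\to0$, then $\delta\to0$, and maximizing over $\lambda$ gives (i).

For (ii), approximate $(r,\mathcal R(r))$ by a finite convex combination of points of (6). Convolution with a smooth positive kernel increases neither $\mathcal J$ nor $\bar d$. We may therefore take each $\rho$ positive and each $f$ smooth. Let the load select one of the corresponding designs at time zero, with the same probabilities under $\phi$ and $\phi^\circ$. Mean power is linear under mixing and divergence is convex. Prop. 3.3, a diagonal choice, and (i) now give (ii).

The upper bound in (iii) follows by applying (ii) to the minimizer $y$. For the lower bound, combine (8) with $\|\lambda\|\mathcal E\le\|\lambda\|^2/(2\kappa)+\kappa\mathcal E^2/2$. The limit inferior is then at least

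$$
\sup_\lambda\Big\{\langle\lambda,r\rangle-\Gamma(\lambda)-\frac{\|\lambda\|^2}{2\kappa}\Big\},
$$

which equals the stated minimum by Fenchel duality. ■

## IV. Dependence on the Reference Signal

### A. Signals of finite cost

**Proposition 4.1:** Under (A1)–(A3):

(i) For every $r\in L^2(\mathbb T)$, the number $j=2\mathcal R(r)/d_-$ satisfies

$$
A(r)^2\le h^2\big(j+\pi j^{3/2}\big). \tag{10}
$$

(ii) If $r$ has mean $y_c$ and $\alpha:=\pi A(r)/(2h)\le1$, then

$$
\mathcal R(r)\le\tfrac12d_+\big(1-\sqrt{1-\alpha^2}\big). \tag{11}
$$

(iii) Suppose that $r$ is continuous and $y_-<r<y_+$. Then $r$ can be tracked with $\mathcal D=O(\omega^2)$ if and only if $A(r)<\infty$.

*Proof* (i) For a smooth density, $\min\rho\le1$ and $\int|\rho'|\le\sqrt{\mathcal J(\rho)}$. Hence $\max\rho\le1+\pi\sqrt{\mathcal J(\rho)}$. Since $\|\rho'\|^2\le\mathcal J(\rho)\max\rho$,

$$
\|\rho'\|\le\Lambda(\mathcal J(\rho)),\qquad \Lambda(j):=\sqrt{j(1+\pi\sqrt j)}.
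$$

Parseval's identity and Cauchy–Schwarz give

$$
A(\rho*f)=\sum_n|n\hat\rho(n)|\,|\hat f(n)|\le\|\rho'\|\,\|f-y_c\|\le h\Lambda(\mathcal J(\rho)).
$$

The function $\Lambda$ is increasing. It is also concave, being the geometric mean of two nonnegative concave functions. The functional $A$ is convex and lower semicontinuous. Thus

$$
\{(y,c):c\ge0,\ A(y)\le h\Lambda(2c/d_-)\}
$$

is a closed convex set containing (6). It therefore contains the epigraph of $\mathcal R$.

(ii) Write $r=y_c+\sum_{n\ge1}a_n\cos(n\theta+\vartheta_n)$ with $a_n\ge0$, so that $A=A(r)=\sum na_n$. The case $A=0$ is immediate. Otherwise, with probability $na_n/A$ choose

$$
\rho_n(s)=1+\frac\alpha n\cos ns,\qquad f_n(\theta)=y_c+h\operatorname{sgn}\cos(n\theta+\vartheta_n).
$$

Then $\rho_n*f_n=y_c+(A/n)\cos(n\theta+\vartheta_n)$, whose average over $n$ is $r$. Direct integration gives

$$
\mathcal J(\rho_n)=n^2\big(1-\sqrt{1-\alpha^2/n^2}\big)\le1-\sqrt{1-\alpha^2}. \tag{12}
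$$

Now apply (7).

(iii) By Prop. 3.1, tracking at cost $O(\omega^2)$ is equivalent to $\mathcal R(r)<\infty$. Necessity of $A(r)<\infty$ follows from (i).

For sufficiency, choose $p\in(0,1)$ so that $y_c+(r-y_c)/(1-p)$ takes values in $(y_-,y_+)$. The Fourier partial sums $r_N$ converge uniformly to $r$. We have $r=(1-p)r^{(1)}+pr^{(2)}$, where

$$
r^{(1)}=y_c+\frac{r_N-y_c}{1-p},\qquad r^{(2)}=y_c+\frac{r-r_N}{p}.
$$

For large $N$, part (ii) applies to $r^{(2)}$, and $r^{(1)}$ is a trigonometric polynomial with values in $(y_-,y_+)$.

Let $\rho$ be a sufficiently narrow heat kernel. The polynomial $f$ with $\hat f(n)=\hat r^{(1)}(n)/\hat\rho(n)$ is then a schedule, and $r^{(1)}=\rho*f$. Both components have finite cost, and $\mathcal R$ is convex. ■

### B. Broadband signals

The term $j^{3/2}$ in (10) cannot be removed. It determines the worst-case cost when there are many harmonics.

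**Proposition 4.2:** Assume (A1)–(A3). Let $\mathcal B(N,a)$ be the set of trigonometric polynomials of degree at most $N$ with $|r-y_c|\le ah$. There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $0<a\le1/2$,

$$
c\,d_-N^2\min(Na^2,a^{4/3})\ \le\ \sup_{r\in\mathcal B(N,a)}\mathcal R(r)\ \le\ C\,d_+N^2\min(Na^2,a^{4/3}). \tag{13}
$$

*Proof* *Lower bound.* Let $N'\in(N/2,N]$ be a power of two. The Rudin–Shapiro signs $\epsilon_n=\pm1$ satisfy $|\sum_{n=1}^{N'}\epsilon_ne^{in\theta}|\le\sqrt{2N'}$ for all $\theta$ [10]. Therefore

$$
r=y_c+\frac{ah}{\sqrt{2N'}}\sum_{n=1}^{N'}\epsilon_n\cos n\theta
$$

lies in $\mathcal B(N,a)$, and $A(r)\ge ahN^{3/2}/8$. By (10), $j+\pi j^{3/2}\ge a^2N^3/64$. One of the two terms is at least half of the right side, which gives the bound.

*Upper bound.* We confine the phase error to an arc, and give the load a weak Gaussian observation of its position in that arc.

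Let $r\in\mathcal B(N,a)$ and $L=a^{-2/3}/N$. If $L\le\pi/2$, rescale fixed smooth functions to obtain:

- a density $g$ supported in $[-L,L]$, with $\mathcal J(g)\le CL^{-2}$;
- a cutoff $\chi$ equal to one on $[-L,L]$ and supported in $[-2L,2L]$, with $|\chi^{(i)}|\le CL^{-i}$ for $i\le2$.

If $L>\pi/2$, take $g\equiv\chi\equiv1$. In both cases define

$$
V=\arcsin\big(\sqrt e\,(r-y_c)/h\big),\qquad V_\theta(s)=\chi(s)V(\theta+s).
$$

Since $\sqrt e/2<1$, Bernstein's inequality for trigonometric polynomials gives $|V^{(i)}|\le CaN^i$ for $i\le2$. As $L\ge1/N$, it follows that

$$
\|V_\theta-N^{-2}V_\theta''\|^2\le K^2:=Ca^2\min(L,1)\quad\text{for all }\theta.
$$

Let $\{e_n:n\in\mathbb Z\}$ be the real orthonormal trigonometric basis, with $e_n''=-n^2e_n$. Put $\beta_n=1+n^2/N^2$, and define vectors indexed by $|n|\le M$:

$$
\Psi_n(\theta)=\frac{\beta_n}{K}\langle V_\theta,e_n\rangle,\qquad \Phi_n(s)=\frac K{\beta_n}e_n(s).
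$$

By Parseval's identity $|\Psi(\theta)|\le1$. Moreover,

$$
|\Phi'(s)|^2\le2K^2\sum_n\frac{n^2}{\beta_n^2}\le CK^2N^3.
$$

Since $\sum\beta_n^{-2}<\infty$, we have $\Psi(\theta)\cdot\Phi(s)\to V_\theta(s)$ uniformly as $M\to\infty$.

Draw $S$ from $g$, and let $Z=\Phi(S)+W$, with $W$ an independent standard Gaussian vector. Let $\rho_z$ be the conditional density of $S$ given $Z=z$. Its logarithmic derivative is $g'/g+(z-\Phi)\cdot\Phi'$. Hence

$$
\mathsf E[\mathcal J(\rho_Z)]=\mathcal J(g)+\mathsf E|\Phi'(S)|^2\le\mathcal J(g)+CK^2N^3. \tag{14}
$$

Pair $\rho_z$ with the schedule

$$
f_z(\theta)=y_c+h\,e^{(|\Psi(\theta)|^2-1)/2}\sin\big(\Psi(\theta)\cdot z\big).
$$

Averaging first over $W$ gives

$$
\mathsf E[\rho_Z*f_Z](\theta)=\mathsf E f_Z(\theta-S)
=y_c+he^{-1/2}\,\mathsf E\sin\big(\Psi(\theta-S)\cdot\Phi(S)\big).
$$

Because $\chi(S)=1$, this converges uniformly to $y_c+he^{-1/2}\sin V(\theta)=r(\theta)$.

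By (7), (14) and lower semicontinuity, $\mathcal R(r)\le\frac12d_+(\mathcal J(g)+CK^2N^3)$. This is at most $Cd_+N^2a^{4/3}$ when $L\le\pi/2$, and at most $Cd_+N^3a^2$ otherwise. The ratio of these two expressions is $L$, so (13) follows. ■

### C. Examples

**Ramps.** If $A(r)<\infty$ then $r$ is continuously differentiable. A nonconstant piecewise linear reference therefore has $\mathcal R(r)=\infty$, however small its amplitude. Every family that tracks it has $\mathcal D/\omega^2\to\infty$.

**Small signals.** Fix a nonzero $z$ of mean zero with $A(z)<\infty$. By (10) and (11), as $a\to0$,

$$
d_--o(1)\le\frac{2\mathcal R(y_c+ahz)}{a^2A(z)^2}\le\frac{\pi^2}{8}d_++o(1).
$$

Thus $n$ sufficiently weak tones with equal peak ramp rates cost order $n^2$ times as much as one of them.

**One tone against many.** For $r=y_c+ah\cos N\theta$, the pair $(\rho_N,f_N)$ in the proof of (11) is admissible whenever $a\le2/\pi$. The equality in (12) gives $\mathcal R(r)\le\pi^2d_+N^2a^2/8$. When $a\le1/2$ and $N\ge a^{-2/3}$, Prop. 4.2 supplies a signal with no larger amplitude or bandwidth whose cost is larger by a factor of at least order $a^{-2/3}$.

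## V. Conclusions

For a nonconstant periodic reference with $\mathcal R(r)<\infty$, redesigning the nominal model reduces the low-frequency cost of event triggered tracking from order at least one to $\mathcal R(r)\omega^2$. No additional memory or learning algorithm can reduce it further.

The lower bound also applies to communication. Suppose that a load has no clock, and asks yes/no questions about the time at samples chosen from its states and earlier answers. Replacing the answers by fair coins gives a clock-free nominal policy. Hence $\mathcal D$ is at most $\log2$ times the mean number of questions per unit time.

The limit $\omega\to0$ is taken with $r$ fixed, and no uniformity in $N$ is claimed for that limit. The optimal nominal model depends on $r$ and $\omega$, and carries an internal phase. The least cost at a fixed frequency, or with bounded memory, remains open.

## Appendix I: Proof of the Lower Bound

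Constants may depend on the model, $\lambda$ and $\delta$, but not on $\omega$, $T$ or the design.

**1. Finitely many test functions.** For smooth $\psi$, put $w_\psi=-2\psi''-\psi'^2$. For a smooth positive density $\rho$,

$$
\langle w_\psi,\rho\rangle=\mathcal J(\rho)-\int\rho\,(\psi'-\rho'/\rho)^2,
$$

so $\mathcal J(\rho)=\sup_\psi\langle w_\psi,\rho\rangle$.

Take a $C^2$-dense sequence of smooth functions $\psi_1=0,\psi_2,\dots$. For a probability measure $\mu$ on $\mathbb T$, define

$$
\mathcal J_M(\mu)=\max_{i\le M}\int w_{\psi_i}\,d\mu,\qquad \mathcal J_\infty=\sup_M\mathcal J_M.
$$

Translates of test functions are test functions. Hence $\mathcal J(g*\mu)\le\mathcal J_\infty(\mu)$ for every smooth positive density $g$. Letting $g$ concentrate at zero gives

$$
\langle\lambda,\mu*f\rangle-\tfrac12\bar d(f)\mathcal J_\infty(\mu)\le\Gamma(\lambda).
$$

The set of pairs $(\mu,f)$ is compact in the product of the weak and weak* topologies. On it, $\langle\lambda,\mu*f\rangle$ and $\mathcal J_M\ge0$ are continuous. The functional $\bar d$ is lower semicontinuous, by convexity of $d$.

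The sets where $\langle\lambda,\mu*f\rangle-\frac12\bar d(f)\mathcal J_M(\mu)\ge\Gamma(\lambda)+\delta$ are thus closed and nested, with empty intersection. Fix $M$ for which this set is empty:

$$
\langle\lambda,\mu*f\rangle-\tfrac12\bar d(f)\mathcal J_M(\mu)\le\Gamma(\lambda)+\delta\quad\text{for all }\mu,f. \tag{15}
$$

**2. Entropy balance.** Fix $T$, and replace $\phi$ by $\phi^\circ$ at all sampling times $\tau_k\ge T$. This changes neither $\mathcal D_T$ nor $y_t$ for $t<T$. Let $\eta$ be uniform on $[-\omega,\omega]$ and independent of everything else. Define

$$
S_k=\eta+\omega(\tau_k-\bar\tau_k),\qquad i_k=I(\eta,\tau_0^k;X_k\mid X_0^{k-1}),
$$

where $I$ is mutual information. Since $\phi^\circ_k$ depends only on $X_0^{k-1}$, we have $i_k\le\mathsf E D(\phi_k\|\phi^\circ_k)$. Hence $\sum_{k\ge1}i_k\le\mathcal D_T$.

Let $H$ denote differential entropy after reduction modulo $2\pi$. Because of $\eta$, the entropy of $S_k$ given any collection of states lies in $[-\log(\pi/\omega),0]$. Data processing gives

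$$
H(S_{k+1}|X_0^k)-H(S_{k+1}|X_0^{k+1})\le i_{k+1}.
$$

Telescoping yields

$$
\sum_{k\ge0}\big[H(S_{k+1}|X_0^k)-H(S_k|X_0^k)\big]\le\mathcal D_T+\log(\pi/\omega). \tag{16}
$$

To bound a summand from below, condition on a value of $X_0^k$. Then $\xi=S_{k+1}-S_k$ is independent of $S_k$. It has mean zero, variance $\omega^2v(X_k)$, and size $O(\omega)$. The entropy increase equals $I(\xi;S_{k+1}\bmod2\pi)\ge0$.

We use the inequality $D(P\|Q)\ge\mathsf E_PG-\log\mathsf E_Qe^G$, valid for bounded $G$ [4]. Apply it to the conditional and unconditional laws of $\xi$, with $G=\psi(S_{k+1}-\xi)$. The entropy increase is at least

$$
\mathsf E\big[\psi(S_k)-\log\mathsf E'e^{\psi(S_{k+1}-\xi')}\,\big|\,X_0^k\big]
=\tfrac12\omega^2v(X_k)\,\mathsf E[w_\psi(S_k)|X_0^k]+O(\omega^3). \tag{17}
$$

Here $\mathsf E'$ averages over an independent copy $\xi'$ of $\xi$. The equality is Taylor's formula, uniformly over $\psi\in\{\psi_1,\dots,\psi_M\}$.

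**3. Blocks of one period.** Set

$$
T_\omega=2\pi/\omega,\qquad B=\lfloor T/T_\omega\rfloor,\qquad \sigma_b=\min\{k:\bar\tau_k\ge bT_\omega\}.
$$

The $\sigma_b$ are stopping times for the state sequence alone, and $\sigma_{b+1}-\sigma_b\le C/\omega$. With $Z_b=S_{\sigma_b}$, Doob's inequality gives

$$
\mathsf E\max_{\sigma_b\le k\le\sigma_{b+1}}|S_k-Z_b|\le C\sqrt\omega. \tag{18}
$$

Let $\mu_b$ be the law of $Z_b$ modulo $2\pi$, given $X_0^{\sigma_b}$. Let $w_b$ be a function $w_{\psi_i}$ attaining $\mathcal J_M(\mu_b)$.

For $0\le\theta<2\pi$, put $f_b(\theta)=u(X_k)$ when $bT_\omega+\theta/\omega\in[\bar\tau_k,\bar\tau_{k+1})$. Also put

$$
d_b=T_\omega^{-1}\sum_{\sigma_b\le k<\sigma_{b+1}}v(X_k).
$$

Both $f_b$ and $d_b$ are determined by $X_0^{\sigma_{b+1}}$.

Use the test function selected for block $b$ in (17) throughout that block, and use nonnegativity for $k\ge\sigma_B$. From (16) and (18),

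$$
\frac{\mathcal D_T+\log(\pi/\omega)}{\omega^2}\ge\frac{T_\omega}2\sum_{b<B}\mathsf E[d_bw_b(Z_b)]-C\sqrt\omega\,T. \tag{19}
$$

The integral of $\lambda(\omega t)m_t$ over $[\tau_k,\tau_{k+1})$ has conditional mean

$$
u(X_k)\bar\Delta(X_k)\lambda(\omega\bar\tau_k+S_k)+O(\omega)
$$

given $(\eta,X_0^k,\tau_0^k)$. Moreover, $\mathsf E|\tau_{\sigma_B}-T|\le C(\sqrt T+T_\omega)$. Using (18) again,

$$
\int_0^T\lambda(\omega t)y_t\,dt\le T_\omega\sum_{b<B}\mathsf E\langle\lambda(\cdot+Z_b),f_b\rangle+C(\sqrt\omega\,T+\sqrt T+T_\omega). \tag{20}
$$

**4. Decoupling the route from the phase.** Let $j_b=I(Z_b;X_0^{\sigma_{b+1}}\mid X_0^{\sigma_b})$. The chain rule gives

$$
j_b=\mathsf E\sum_{\sigma_b<k\le\sigma_{b+1}}\log\frac{\mathsf P(X_k|X_0^{k-1},Z_b)}{\mathsf P(X_k|X_0^{k-1})}.
$$

The event $\{\sigma_b<k\le\sigma_{b+1}\}$ is determined by $X_0^{k-1}$. On this event $Z_b$ is a function of $(\eta,\tau_0^k,X_0^{k-1})$. By data processing,

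$$
\sum_bj_b\le\sum_ki_k\le\mathcal D_T.
$$

By Pinsker's inequality, we may replace $Z_b$ by a conditionally independent sample from $\mu_b$ with an error of order $\sqrt{j_b}$:

$$
\mathsf E\big[\langle\lambda(\cdot+Z_b),f_b\rangle-\tfrac12d_bw_b(Z_b)\big]
\le\mathsf E\big[\langle\lambda,\mu_b*f_b\rangle-\tfrac12d_b\mathcal J_M(\mu_b)\big]+C\sqrt{j_b}. \tag{21}
$$

Divide the circle into $\lceil\omega^{-1/2}\rceil$ equal arcs. Each arc corresponds to a walk of length of order $\omega^{-1/2}$. By Lemma 2.2(i), its ratio is within $C\sqrt\omega$ of a point of $\mathsf Q$. The first coordinates of these points define a piecewise constant schedule $f$ with

$$
|\langle\lambda,\mu_b*(f_b-f)\rangle|\le C\sqrt\omega,\qquad d_b\ge\bar d(f)-C\sqrt\omega.
$$

Since $0\le\mathcal J_M\le C$, (15) bounds the right side of (21) by $\Gamma(\lambda)+\delta+C\sqrt\omega+C\sqrt{j_b}$. Finally,

$$
\frac{T_\omega}T\sum_{b<B}\sqrt{j_b}\le\sqrt{\frac{T_\omega\mathcal D_T}T}\le C\sqrt\omega\Big(1+\frac{\mathcal D_T}{\omega^2T}\Big).
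$$

Subtract (19) from (20), divide by $T$, and let $T\to\infty$ to obtain (8). ■

## Appendix II: Analysis of the Design

Constants $C$ and $O(\cdot)$ terms may depend on the model, $\rho$, $f$ and the test function in use. Constants $C_\delta$ may also depend on $\delta$. We always take $\omega$ small in terms of $\delta$. The notation $\alpha\simeq\beta$ means

$$
\lim_{\delta\to0}\limsup_{\omega\to0}\limsup_{t\to\infty}|\alpha-\beta|=0.
$$

**1. Averaging over a period.** The internal phase changes by at most $C_\delta\omega$ during a tour. Summing over complete tours gives, for all $i<j$,

$$
\Big|\sum_{k=i}^{j-1}[u(X_k)-f(\theta_k)]\bar\Delta(X_k)\Big|
+\Big|\sum_{k=i}^{j-1}\big[v(X_k)-d(f(\theta_k))\bar\Delta(X_k)\big]\Big|
\le C_\delta+C\delta(j-i). \tag{22}
$$

Each of $S_k$ and $\theta_k-\omega\bar\tau_k$ is a martingale with increments $O(\omega)$, plus a drift of $O(\omega^2)$ per step. By (4) and Doob's inequality, their oscillations over $k(t)\le k\le k(t+T_\omega)$ are $O(\sqrt\omega)$ in $L^2$.

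Over this range, $T_\omega^{-1}\sum d(f(\theta_k))\bar\Delta(X_k)$ is therefore a Riemann sum for $\bar d(f)$, with an error $O(\sqrt\omega)$ in $L^1$ by (4). Write $S(t)=S_{k(t)}$. Together with (22), this gives for Lipschitz $g$, uniformly in $t$,

$$
\frac1{T_\omega}\mathsf E\sum_{k(t)\le k<k(t+T_\omega)}v(X_k)g(S_k)=\bar d(f)\,\mathsf Eg(S(t))+O(\delta). \tag{23}
$$

**2. The law of the phase error.** By (9), the increment $S_{k+1}-S_k$ has conditional mean $\omega^2v(X_k)q(S_k)$ and conditional second moment $2\omega^2v(X_k)$. For smooth $g$,

$$
\mathsf E[g(S_{k+1})-g(S_k)\mid\text{past}]=\omega^2v(X_k)\mathcal Lg(S_k)+O(\omega^3),\qquad \mathcal Lg=\rho^{-1}(\rho g')'.
$$

The periodic Sturm–Liouville operator $\mathcal L$ has smooth eigenfunctions whose span is dense in $C(\mathbb T)$. A nonconstant eigenfunction $g$ has eigenvalue $-\gamma<0$ and satisfies $\langle g,\rho\rangle=0$.

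For such $g$, let $z(t)=\mathsf Eg(S(t))$. Optional stopping and (23) give

$$
z(t+T_\omega)=\big(1-2\pi\gamma\bar d(f)\omega\big)z(t)+O(\omega\delta).
$$

Thus $\limsup_t|z(t)|=O(\delta)$. By density,

$$
\mathsf Eg(S(t))\simeq\langle g,\rho\rangle \tag{24}
$$

for every continuous $g$, uniformly on compact subsets of $C(\mathbb T)$.

**3. The cost.** The divergence of the coin (9) from a fair coin is $\frac12\omega^2v(X_k)q(S_k)^2+O(\omega^4)$. Sum over periods, and apply (23) and (24) with $g=q^2$. Since $\langle q^2,\rho\rangle=\mathcal J(\rho)$, this proves the bound on $\mathcal D$.

**4. The mean power.** For $L\ge1$, (4) and (22) give

$$
\frac1L\int_t^{t+L}y_s\,ds=\mathsf Ef(\theta_{k(t)})+O\big(\delta+C_\delta/L+L^{-1/2}+\omega L\big).
$$

Fix $L=L(\delta)$ so large that the error is $O(\delta)$ for small $\omega$. We have $\theta_{k(t)}=\omega t-S(t)+O(\omega)$. Applying (24) to the compact family $\{f(\theta-\cdot):\theta\in\mathbb T\}$ yields

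$$
\frac1L\int_t^{t+L}y_s\,ds\simeq(\rho*f)(\omega t). \tag{25}
$$

It remains to rule out oscillation of $y$ within the window. Prokhorov's theorem [9] states that standardized sums of i.i.d. variables with a density and finite variance converge to a Gaussian in total variation. Among any $n$ holding times with prescribed states, at least $n/|\mathsf X|$ share a law. We may therefore choose $n=n(\delta)$ with the following property: every sum of $n$ independent variables with laws among the $F(\cdot|x)$ is within $\delta$ in total variation of each of its translates by $s\in[0,L]$.

For large $t$, let $\sigma=k(t-(n+1)\Delta^{\max})$, so that $\tau_{\sigma+n}\le t$. Make the coins fair from index $\sigma$ onward. The divergence between the original and modified laws up to time $t+L$ is at most $C_\delta\omega^2$. By Pinsker's inequality, $y$ changes by at most $C_\delta\omega$ on the window.

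In the modified process, condition on the history at $\sigma$, all subsequent coins, and all $\Delta_k$ with $k\ge\sigma+n$. The state sequence is then fixed, and

$$
m_{t+s}=G(t+s-\tau_{\sigma+n}),\qquad 0\le s\le L,
$$

for a fixed $\{0,1\}$-valued function $G$. The variable $\tau_{\sigma+n}-\tau_\sigma$ is a sum of the kind just described.

For the original process it follows that $|y_{t+s}-y_t|\le\delta+C_\delta\omega$ for $0\le s\le L$. With (25), this gives $y_t\simeq(\rho*f)(\omega t)$, which proves the bound on $\mathcal E$. ■

## References

[1] E. U. Atay, V. Chandrasekaran, and V. Kostina. Rate-cost tradeoffs in nonlinear control. arXiv:2604.20369, 2026.

[2] A. Bušić, S. Meyn, and N. Cammardella. Learning optimal policies in mean field models with Kullback-Leibler regularization. In *Proc. IEEE Conf. on Decision and Control*, 2023.

[3] N. Cammardella, A. Bušić, and S. Meyn. Kullback-Leibler-quadratic optimal control. *SIAM J. Control Optim.*, 2023. arXiv:2004.01798.

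[4] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28:1–47, 1975.

[5] N. Guo and V. Kostina. Optimal causal rate-constrained sampling of the Wiener process. arXiv:1909.01317, 2019.

[6] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594, 2016.

[7] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31:16–30, 1979.

[8] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott. Passive entropy rate bounds the information required for feedback control. arXiv:2607.16639, 2026.

[9] Yu. V. Prokhorov. A local theorem for densities. *Dokl. Akad. Nauk SSSR*, 83:797–800, 1952.

[10] W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10:855–859, 1959.

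[11] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.

[12] T. Tanaka, H. Sandberg, and M. Skoglund. Transfer-entropy-regularized Markov decision processes. arXiv:1708.09096, 2017.

[13] S. Tatikonda, A. Sahai, and S. Mitter. Stochastic linear control over a communication channel. *IEEE Trans. Automat. Control*, 49(9):1549–1561, 2004.

[14] E. Todorov. Linearly-solvable Markov decision problems. In *Advances in Neural Information Processing Systems*, pages 1369–1376, 2007.

[15] H. Touchette and S. Lloyd. Information-theoretic limits of control. *Phys. Rev. Lett.*, 84:1156–1159, 2000.
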